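\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\B}{\mathbf{B}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\pub}{\mathtt{pub}\B}
\newcommand{\Maj}{\mathcal{M}}
\newcommand{\SOMm}{\mathrm{SOM}^-}
\newcommand{\SOMp}{\mathrm{SOM}^+}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{What Silence Can Compute:\\ Deciding Consensus in Spiral of Silence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{What Silence Can Compute}
\institute{}
\maketitle

\begin{abstract}
Aranda, D\'iaz, Gaona and Valencia added the Spiral of Silence to the DeGroot
model. An agent who finds too little support stops speaking, and is then either
ignored (the memoryless $\SOMm$ models) or represented by their last public
opinion (the memory-based $\SOMp$ models). We ask whether one can tell from the
initial state if consensus will be reached. We assume positive self-influences
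and tolerance radii and, for decision problems, rational data.

For $\SOMm$ models in which every tie is mutual, we prove that opinions always
converge and that the set of silent agents eventually freezes. Consensus is
decidable if the network is also connected and has reversible weights, for
instance equal weights. One-way ties destroy this: on one fixed strongly
connected network with equal weights, consensus is $\Sigma^0_1$-complete, like
the halting problem. Memory makes the problem strictly harder. For $\SOMp$
models on cliques with at least three agents, opinions always converge, yet
consensus is $\Pi^0_2$-complete, already on one fixed weighted clique. Both
undecidability results give every agent tolerance radius $1/10$ and majority
threshold $1/2$, and use finely tuned initial opinions.
\end{abstract}

\section{Introduction}

The first question asked of a model of opinion formation is whether the
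community ends up agreeing. In the DeGroot model~\cite{degroot}, where agents
repeatedly average the opinions they hear, the network supplies the answer. If
it is strongly connected and aperiodic, every initial state leads to
\emph{consensus}.

People, however, do not always say what they think. According to the
\emph{Spiral of Silence} theory~\cite{noelle}, those who feel outnumbered tend
to keep quiet. Aranda, D\'iaz, Gaona and Valencia~\cite{aranda} built this
mechanism into the DeGroot model. Their agents speak only when enough neighbors
voice an opinion within a tolerance radius of their own. There are two versions.

\emph{Memoryless models.} In $\SOMm$ models, a silent agent has no effect on
anybody. Aranda et al.\ proved that consensus is always reached on cliques with
at least three agents, and that it can fail on other strongly connected
aperiodic graphs.

\emph{Memory-based models.} In $\SOMp$ models, the last opinion that a silent
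agent expressed keeps influencing the others. Aranda et al.\ showed that
consensus can then fail on a clique. They also observed \emph{hidden consensus},
in which private opinions agree in the limit while public ones stay apart.

Thus the outcome depends on the initial state, and \cite{aranda} explores this
dependence by examples and simulations. The underlying question remained open.
\emph{Given a network and an initial state, will the agents agree?} One would
like a criterion, or at least a point at which a simulation can safely be
stopped. We show that the existence of either depends on whether ties are mutual
and on whether silent agents are remembered.

\emph{Contributions.} All the results below concern models with positive
self-influences and tolerance radii. Decision problems have rational inputs.
\begin{enumerate}
\item We prove that every $\SOMm$ model with mutual ties stabilizes. Opinions
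converge, and the community settles into internally unanimous groups of speakers
separated by permanently silent agents (Th.~\ref{th:stab}).

\item We deduce that consensus is decidable for connected mutual $\SOMm$ models
with reversible weights (Th.~\ref{th:dec}). Without reversibility it is at least
as hard as the Skolem problem for linear recurrences (Prop.~\ref{prop:skolem}).

\item We construct one strongly connected directed graph with equal weights on
which $\SOMm$ consensus is $\Sigma^0_1$-complete (Th.~\ref{th:minus}). The time
for which a community on this graph can stay fully polarized before agreeing has
no computable bound in terms of the initial opinions (Cor.~\ref{cor:time}).

\item We show that $\SOMp$ consensus on cliques with at least three agents is
$\Pi^0_2$-complete, even for one fixed weighted clique (Th.~\ref{th:plus}).
\end{enumerate}

The last result measures the effect of memory exactly. On these cliques the
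memoryless problem is trivial, whereas remembering one opinion per agent makes
it undecidable even with an oracle for halting. In both undecidability results
all agents have tolerance radius $1/10$ and majority threshold $1/2$, as in the
large-scale simulations of~\cite{aranda}, and only the initial opinions vary.
These opinions are finely tuned, and we make no claim about random ones.

Section~\ref{sec:models} recalls the models. Section~\ref{sec:consensus}
contains the convergence and decidability results, and
Section~\ref{sec:computing} the undecidability results.
Section~\ref{sec:concl} concludes and discusses earlier work. The main text
explains the ideas, and complete proofs are in the Appendix.

\section{Opinion Models}\label{sec:models}

\subsection{The Influence Graph}

\begin{definition}[Influence Graph \cite{aranda}]
An \emph{influence graph} $G=(A,E,I)$ consists of agents $A=\{1,\dots,n\}$,
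edges $E\subseteq A\times A$, and weights $I_{ji}\ge0$ such that $I_{ji}>0$ iff
$(j,i)\in E$, and $\sum_{j\in A}I_{ji}=1$ for each $i$. The \emph{neighbors} of
$i$ are $N_i=\{j\ne i:(j,i)\in E\}$, and $I_{ii}$ is the \emph{self-influence}
of $i$.
\end{definition}

We also say that $i$ \emph{listens to} the agents in $N_i$. The graph is a
\emph{clique} if everybody listens to everybody else. It is \emph{mutual} if
$(i,j)\in E$ implies $(j,i)\in E$, with possibly different weights. A mutual
graph is \emph{reversible} if there are numbers $\pi_i>0$ with
$\pi_iI_{ji}=\pi_jI_{ij}$ for all $i,j$. A graph has \emph{equal weights} if
$I_{ji}=1/(|N_i|+1)$ for all $j\in N_i\cup\{i\}$. Mutual graphs with equal
weights are reversible, with $\pi_i=|N_i|+1$.

\subsection{Spiral of Silence Models}

At time $t\in\mathbb N$, agent $i$ has an opinion $\B_i^t\in[0,1]$ and is
speaking ($\Sv_i^t=1$) or silent ($\Sv_i^t=0$). Each agent has a \emph{tolerance
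radius} $\tau_i\in[0,1]$ and a \emph{majority threshold} $\Maj_i\in[0,1]$. Agent
$i$ \emph{agrees with} a value $x$ at time $t$ if $|\B_i^t-x|\le\tau_i$. We
write $[\psi]$ for $1$ if the statement $\psi$ holds and $0$ otherwise.

\begin{definition}[$\SOMm$ \cite{aranda}]
Let $N_i^t=\{j\in N_i:\Sv_j^t=1\}$. From any initial state $(\B^0,\Sv^0)$, an
$\SOMm$ model evolves by
\begin{align}
\B_i^{t+1}&=\B_i^t+\sum_{j\in N_i^t}I_{ji}\,(\B_j^t-\B_i^t),\label{eq:mb}\\
\Sv_i^{t+1}&=\bigl[\,\Maj_i|N_i^t|\le
  |\{j\in N_i^t:|\B_i^t-\B_j^t|\le\tau_i\}|\,\bigr].\label{eq:ms}
\end{align}
\end{definition}

In particular, an agent who agrees with all speaking neighbors, or has none,
speaks at the next step.

\begin{definition}[$\SOMp$ \cite{aranda}]
In an $\SOMp$ model everybody speaks at time $0$. The \emph{public opinion}
$\pub_j^t$ is $\B_j^u$, where $u\le t$ is the last time at which $j$ spoke. The
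model evolves by
\begin{align}
\B_i^{t+1}&=I_{ii}\,\B_i^t+\sum_{j\in N_i}I_{ji}\,\pub_j^t,\label{eq:pb}\\
\Sv_i^{t+1}&=\bigl[\,\Maj_i|N_i|\le
  |\{j\in N_i:|\B_i^t-\pub_j^t|\le\tau_i\}|\,\bigr].\label{eq:ps}
\end{align}
\end{definition}

A model has \emph{standard parameters} if $\tau_i=1/10$ and $\Maj_i=1/2$ for all
$i$. The \emph{spread} is $R_t=\max_i\B_i^t-\min_i\B_i^t$, and the
\emph{deviation} of agent $i$ is $\B_i^t-1/2$.

\subsection{The Consensus Problem}

\begin{definition}[Consensus]
A model \emph{reaches consensus} if all the sequences $(\B_i^t)_t$ converge to
the same limit. The \emph{consensus problem} asks this of a model whose weights,
parameters and initial opinions are given as rational numbers.
\end{definition}

A problem is in $\Sigma^0_1$ if it has the form $\exists t\,\psi$, and in
$\Pi^0_2$ if it has the form $\forall k\,\exists t\,\psi$, with $\psi$
decidable. Completeness refers to computable many-one reductions. The halting
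problem is $\Sigma^0_1$-complete, and a $\Pi^0_2$-complete problem cannot be
decided even with an oracle for it~\cite{soare}. Throughout, $\|\cdot\|$ is the
maximum norm of a vector or the maximum absolute row sum of a matrix, and $\one$
is the all-ones vector.

\section{Results on Consensus}\label{sec:consensus}

\subsection{Stabilization in Mutual $\SOMm$ Models}

Averaging with positive self-weights and weights bounded below converges when
communication is two-way at every step~\cite{lorenz,moreau}. This does not cover
mutual $\SOMm$ models, because a silent agent listens without being heard. In
fact, convergence fails for arbitrary speaking schedules. If the two ends of a
three-agent path disagree and take turns speaking, a silent agent between them
oscillates forever. The Spiral of Silence never sustains such a schedule.

\begin{theorem}[Stabilization]\label{th:stab}
Consider an $\SOMm$ model with a mutual influence graph $G$, positive
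self-influences and positive tolerance radii. For every initial state there is a
set $V\subseteq A$ such that:
\begin{enumerate}
\item[(a)] from some time on, the speaking agents are exactly those in $V$;
\item[(b)] all opinions converge, and agents in the same component of the
subgraph induced by $V$ have the same limit;
\item[(c)] each agent outside $V$ has two neighbors in $V$ with different limits.
\end{enumerate}
If $G$ is connected, consensus is reached iff $V=A$.
\end{theorem}

The key observation is that an agent falls silent only after hearing a distant
opinion, and hearing it places the agent well inside the range of opinions. So
agents near the top of the range always speak, and near the top communication is
two-way. This is enough to pull the top down.

In \cite{aranda}, dissensus is illustrated by a permanently silent agent who
bridges two camps. By Th.~\ref{th:stab}, such agents are the only obstruction to
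consensus on connected mutual graphs.

\subsection{Deciding Consensus in Mutual $\SOMm$ Models}

Once the state of silence has frozen, the dynamics is linear. For reversible
weights its eigenvalues are real, which lets an algorithm recognize that the
freezing has happened.

\begin{theorem}[Decidability]\label{th:dec}
The consensus problem is decidable for $\SOMm$ models with a connected
reversible influence graph, positive self-influences and positive tolerance
radii. This includes all connected mutual graphs with equal weights.
\end{theorem}

Dropping reversibility would require an algorithm for the \emph{Skolem problem}:
given an integer square matrix $F$ and an integer vector $v$, is $(F^tv)_1=0$
for some $t\ge0$? Its decidability is a long-standing question~\cite{ouaknine}.

\begin{proposition}\label{prop:skolem}
The Skolem problem reduces to the consensus problem for $\SOMm$ models with a
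connected mutual graph, positive self-influences and standard parameters.
\end{proposition}

\subsection{Upper Bounds for Directed Graphs and for Memory}

Without memory, consensus can be recognized in finite time when it occurs.

\begin{lemma}[Small Spread]\label{lem:spread}
An $\SOMm$ model with a strongly connected graph, positive self-influences and
positive tolerance radii reaches consensus iff $R_t\le\min_i\tau_i$ for some
$t$. Hence the consensus problem for these models is in $\Sigma^0_1$.
\end{lemma}

With memory this test is not available, since outdated public opinions can push
private opinions apart again. On cliques we have a weaker substitute.

\begin{lemma}[Convergence in $\SOMp$ Cliques]\label{lem:clique}
In an $\SOMp$ model on a clique with $n\ge3$, every opinion converges. Hence the
consensus problem for these models is in $\Pi^0_2$.
\end{lemma}

\section{Computing with the Spiral of Silence}\label{sec:computing}

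We now show that both upper bounds are attained. The two constructions share one
device. Suppose that an agent hears the opinions $2/5$ and $3/5$ and needs the
support of both to reach the majority threshold. With tolerance radius $1/10$,
this agent speaks exactly when their deviation was zero at the previous step.
The silence rule thus performs a \emph{zero test}, and the test remains exact
however much averaging shrinks the deviations.

\subsection{Counter Machines}

A \emph{counter machine} has counters $c_1,\dots,c_r\in\mathbb N$ and
instructions $1,\dots,Q$. Each instruction has the form ``increment $c_j$ and go
to $p'$'' or ``if $c_j=0$ go to $p'$, else decrement $c_j$ and go to $p''$''. On
input $e$, the machine starts at instruction $1$ with $c_1=e$ and all other
counters zero, and runs forever.

Counter machines simulate Turing machines~\cite{minsky}. We can therefore fix
one that, on input $e$, enumerates the $e$-th recursively enumerable set, and
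visits instruction $Q$ once for each new element and at no other time. Let
\[
\mathrm{Hit}=\{e: Q\text{ is visited}\},\qquad
\mathrm{Inf}=\{e: Q\text{ is visited infinitely often}\}.
\]
These are the indices of the nonempty and of the infinite recursively enumerable
sets. So $\mathrm{Hit}$ is $\Sigma^0_1$-complete and $\mathrm{Inf}$ is
$\Pi^0_2$-complete~\cite{soare}.

Let $p(s)$ be the current instruction after $s$ steps. We encode the
configuration as
\[
v(s)=\bigl(1,\;p(s),\;c_1(s)+1,\;\dots,\;c_r(s)+1\bigr)\in\mathbb Z^d,
\qquad d=r+2 .
\]
All entries are positive, and $\|v(s)\|\le Q+e+1+s$.

\begin{lemma}[Linear Form of the Machine]\label{lem:machine}
There are integer linear forms $\ell_1,\dots,\ell_K,\ell_*$ and integer matrices
$F_1,\dots,F_K$ such that, for every input and every $s$,
\[
v(s+1)=\sum_{k=1}^K[\ell_k(v(s))=0]\,F_k\,v(s),
\qquad\text{and}\qquad \ell_*(v(s))=0\iff p(s)=Q .
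\]
\end{lemma}

These relations are homogeneous, so it suffices to compute positive multiples of
$v(s)$. Averaging can do so if each number is held by agents with opposite
deviations, which makes negative coefficients available. Both of these ideas
appear in Chazelle's work on influence systems~\cite{chazelle}.

\subsection{Undecidability in $\SOMm$ Models}

\begin{theorem}[Consensus without Memory]\label{th:minus}
There are a strongly connected influence graph $G^-$ with equal weights and a
state of silence $\Sv^0$ such that, for the $\SOMm$ model on $G^-$ with standard
parameters, the set of rational $\B^0$ that lead to consensus is
$\Sigma^0_1$-complete. Hardness holds even under the promise that either
consensus is reached or $R_t=1$ for all $t$.
\end{theorem}

The graph has four kinds of agents. \emph{Carriers} always speak and perform
linear operations. \emph{Gates} perform the zero tests, and their silence
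selects which matrices $F_k$ are applied. \emph{Anchors} hold the opinions $0$,
$2/5$, $3/5$ and $1$. They keep these opinions because they listen only to
\emph{triggers}, who stay silent until the machine visits $Q$. If the triggers
ever speak, the anchors collapse to the center and Lem.~\ref{lem:spread}
applies.

Theorems~\ref{th:dec} and~\ref{th:minus} both cover equal weights and standard
parameters, so the difference between them comes from one-way ties alone. The
promise in Th.~\ref{th:minus} also limits what simulation can establish.

\begin{corollary}\label{cor:time}
For the model in Th.~\ref{th:minus}, no computable function of $\B^0$ bounds
$\min\{t:R_t<1\}$ for all rational $\B^0$ that lead to consensus.
\end{corollary}

\subsection{Hidden Consensus in $\SOMp$ Cliques}

In a clique, no agent can be shielded from the others. Memory compensates for
this, because the public opinion of a silent agent is a stored value. We isolate
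this behavior in an auxiliary system.

\begin{definition}[Latch System]
A \emph{latch system} on $m$ nodes is given by a rational $\alpha>0$ and a
matrix $W\in\mathbb Q^{m\times m}$, with entries of either sign, such that
$\alpha+\|W\|<1$. Its \emph{private} and \emph{public} vectors $y(t)$ and $q(t)$
satisfy $q(0)=y(0)$ and
\[
y(t+1)=\alpha\,y(t)+Wq(t),\qquad
q_a(t+1)=\begin{cases}y_a(t+1)&\text{if }y_a(t)=0,\\
q_a(t)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}[Cliques Run Latch Systems]\label{lem:embed}
For every latch system there is a clique, with all weights rational and
positive, that has the following property. From any rational $y(0)$ with
$\|y(0)\|\le1/10$ one can compute $\B^0$ such that the $\SOMp$ model with
standard parameters reaches consensus iff $y(t)\to0$. In this run, $0$ and $1$
are public opinions at all times.
\end{lemma}

\begin{lemma}[Latch Systems Run the Machine]\label{lem:latch}
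There is a latch system for which, from each $e$, one can compute a rational
$y(0)$ with $\|y(0)\|\le1/10$ such that $y(t)\to0$ iff $e\in\mathrm{Inf}$.
\end{lemma}

In the proof of Lem.~\ref{lem:latch}, the machine runs at a geometrically
shrinking scale. One node publishes the current scale at each visit to $Q$ and
is silent otherwise. If the visits stop, its last statement keeps a second node
away from zero forever. Combining the two lemmas with Lem.~\ref{lem:clique}
gives our last result.

\begin{theorem}[Consensus with Memory]\label{th:plus}
The consensus problem for $\SOMp$ models on cliques with $n\ge3$ is
$\Pi^0_2$-complete. It remains so for one fixed weighted clique with positive
self-influences and standard parameters, with $\B^0$ as the only input.
\end{theorem}

In the hard instances, consensus is hidden whenever it occurs. For example, take
$e$ to be an index of the set of twin primes. This gives a rational initial
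state from which the agents come to agree in private iff there are infinitely
many twin primes. More generally, neither the instances that reach consensus nor
those that fail to reach it are recursively enumerable.

\begin{remark}
The reductions use exact ties, in which an opinion lies precisely on the
boundary of a tolerance interval. They exclude general effective criteria for
consensus. They do not exclude criteria that hold for almost all initial states.
\end{remark}

\section{Conclusions and Related Work}\label{sec:concl}

With positive self-influences and tolerance radii, the memoryless Spiral of
Silence always stabilizes on mutual networks, and its consensus problem is
decidable on connected reversible ones. On strongly connected networks that
problem is equivalent to halting. With memory, the problem on cliques lies
exactly one level higher in the arithmetical hierarchy.

\emph{Future Work.} We have not determined whether $\SOMm$ consensus is
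decidable on all connected mutual graphs, or even whether it is decidable with
an oracle for the Skolem problem. The clique in Th.~\ref{th:plus} is not
designed to have symmetric weights, and the case of memory with symmetric
weights is also left open.

\emph{Related Work.} The models and the notion of hidden consensus are due to
Aranda et al.~\cite{aranda}. A recent preprint~\cite{temporal} studies how
selective silence delays and shifts consensus in temporal group interactions.
We know of no earlier decidability or undecidability result for the models
of~\cite{aranda}.

The closest work is Chazelle's~\cite{chazelle}. Building on the simulation of
Turing machines by piecewise-linear maps~\cite{koiran}, he showed that diffusive
influence systems can be Turing-complete, although suitably perturbed ones are
almost surely asymptotically periodic. We borrow his negated copies and his
homogeneous coordinate. He also used an exact tie to keep the graph of a
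bounded-confidence system switching forever. In his simulation the designer
chooses the switching hyperplanes and the matrix used in each region. Here the
switching rule is prescribed and is the same for every agent, and the graph must
be strongly connected with equal weights, or complete. We also classify the
consensus problem exactly, which is what separates the models with and without
memory.

For binary majority dynamics, Chistikov et al.~\cite{chistikov} proved that
convergence is PSPACE-complete. Their alarm, which forces agreement when a
machine halts, plays the role of our triggers. Mei et al.~\cite{mei} proved
NP-hardness of a dissensus problem for weighted-median dynamics. Blondel and
Olshevsky~\cite{blondel} showed that consensus under \emph{all} switching
sequences of given stochastic matrices is decidable. In our setting a single
sequence is generated by the opinions themselves.

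The stabilization theorems of Lorenz~\cite{lorenz} and Moreau~\cite{moreau} for
unbounded communication gaps require two-way communication. The growing set in
our proof of Th.~\ref{th:stab} is a standard tool in that setting (see the flow
tracker in~\cite{chazelle}). The new step shows that the one-way communication
created by silence does no harm. The first case in the proof of
Lem.~\ref{lem:clique} is a version of the contraction argument for asynchronous
iterations~\cite{chazan}, and Th.~\ref{th:dec} uses the usual dominant-root
argument for linear recurrences.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:stab}}

Let $w$ be the least positive weight and let $\tau=\min_i\tau_i$. Let $V$ be the
set of agents who speak infinitely often. Choose $T$ such that nobody outside
$V$ speaks at any time $t\ge T$, and fix a component $C$ of the subgraph induced
by $V$.

For $t\ge T$ and $i\in C$, Eq.~\ref{eq:mb} writes $\B_i^{t+1}$ as a convex
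combination of opinions in $C$. The weight is at least $w$ on $i$ and on each
speaking neighbor of $i$. So $a_t=\min_{i\in C}\B_i^t$ is non-decreasing and
$b_t=\max_{i\in C}\B_i^t$ is non-increasing for $t\ge T$. Let $a\le b$ be their
limits.

\medskip\noindent\emph{Step 1: $a=b$.} Suppose that $a<b$, and put
$\gamma=\min(b-a,\,w^2\tau)>0$. Choose $t_0\ge T$ with $b_{t_0}-b<\gamma w^n$.
For $i\in C$ and $t\ge t_0$, define the gap $g_i(t)=b_{t_0}-\B_i^t\ge0$. Gaps
evolve by the same convex combinations as opinions. We claim that
\begin{equation}\label{eq:silentgap}
\text{if $i\in C$ is silent at a time $t>t_0$, then } g_i(t+1)\ge\gamma .
\end{equation}
Indeed, since $\Maj_i\le1$, some neighbor $j$ who spoke at time $t-1$ satisfies
$|\B_i^{t-1}-\B_j^{t-1}|>\tau$. This $j$ lies in $C$, so one of $g_i(t-1)$ and
$g_j(t-1)$ exceeds $\tau$. Hence $g_i(t)\ge w\tau$ and
$g_i(t+1)\ge w^2\tau\ge\gamma$.

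We now construct non-decreasing sets $L_t\subseteq C$, for $t>t_0$, such that
\begin{equation}\label{eq:inv}
g_i(t)\ge\gamma\,w^{|L_t|}\qquad\text{for all }i\in L_t .
\end{equation}
Let $L_{t_0+1}$ consist of one agent with the least opinion in $C$ at time
$t_0+1$. That agent's gap is at least $b-a\ge\gamma$. Given $L_t$, there are two
cases.
\begin{enumerate}
\item Some $i\in L_t$ speaks at time $t$ and has a neighbor $j\in C\setminus
L_t$. Put $L_{t+1}=L_t\cup\{j\}$. Since $G$ is mutual, $j$ gives weight at least
$w$ to $i$. Each member of $L_t$ gives weight at least $w$ to their own opinion.
So \eqref{eq:inv} holds at time $t+1$.
\item Otherwise put $L_{t+1}=L_t$. A speaking member of $L_t$ averages only
opinions of members of $L_t$, and so keeps the bound. A silent member satisfies
it by \eqref{eq:silentgap}.
\end{enumerate}
While $L_t\ne C$, some member of $L_t$ has a neighbor in $C\setminus L_t$, and
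this member eventually speaks. So $L_t=C$ for some $t$. Then
$b_t\le b_{t_0}-\gamma w^n<b$, a contradiction.

\medskip\noindent\emph{Step 2: conclusion.} By Step 1, the opinions in $C$ have a
common limit. They are eventually within $\tau$ of each other, and afterwards
all members of $C$ speak at every step. As $C$ was arbitrary, this proves (a),
and (b) for agents in $V$.

Let $i\notin V$. Then $N_i\cap V\neq\emptyset$, since an agent with no speaking
neighbor speaks. For large $t$,
\[
\B_i^{t+1}=(1-c)\,\B_i^t+\sum_{j\in N_i\cap V}I_{ji}\B_j^t,
\qquad c=\sum_{j\in N_i\cap V}I_{ji}\in(0,1).
\]
So $\B_i^t$ converges to a weighted average of the limits of the agents in
$N_i\cap V$. If these limits were all equal, $i$ would eventually agree with all
speaking neighbors and would belong to $V$. This proves (b) and (c). For
connected $G$, (b) gives consensus when $V=A$, and (c) excludes it when
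$V\ne A$. \qed

\subsection{Proof of Theorem~\ref{th:dec}}

For a state of silence $\Sv$, let $P_\Sv$ be the stochastic matrix of the update
in Eq.~\ref{eq:mb}. Call a state $(\B,\Sv)$ \emph{settled} if, starting from it,
the state of silence never changes. Equivalently, for every $k\ge0$,
Eq.~\ref{eq:ms} applied to $(P_\Sv^k\B,\Sv)$ returns $\Sv$. We show that this
property is decidable.

The column of $P_\Sv$ indexed by a silent agent vanishes off the diagonal. So
$P_\Sv$ is block triangular, with a diagonal block for the silent agents. The
block for the speakers satisfies $\pi_i(P_\Sv)_{ij}=\pi_j(P_\Sv)_{ji}$, and is
therefore similar to a symmetric matrix. Thus $P_\Sv$ has real eigenvalues, and
those of $P_\Sv^2$ lie in $[0,1]$.

For $i,j\in A$ and $\rho\in\{0,1\}$, consider the sequences
\[
u(k)=(P_\Sv^{2k+\rho}\B)_i-(P_\Sv^{2k+\rho}\B)_j\pm\tau_i .
\]
For $k\ge n$, each equals a finite sum $\sum_\lambda f_\lambda(k)\lambda^k$ over
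distinct $\lambda\in(0,1]$, where the $f_\lambda$ are polynomials. The numbers
$\lambda$ and the coefficients are real algebraic, and can be computed from the
Jordan form. If all $f_\lambda$ vanish, then $u(k)=0$ for $k\ge n$. Otherwise,
take the largest $\lambda$ with $f_\lambda\neq0$. The leading term of
$f_\lambda(k)\lambda^k$ exceeds all other terms together in absolute value from
a computable index on. In both cases, the sign of $u(k)$ is constant from a
computable index on.

These signs determine the outcome of Eq.~\ref{eq:ms}. So only a computable
finite range of $k$ has to be checked to decide whether a state is settled.

The algorithm runs the model in exact arithmetic until it meets a settled state,
which happens by Th.~\ref{th:stab}(a). It answers yes iff everybody speaks in
that state. This is correct by the last claim of Th.~\ref{th:stab}. \qed

\subsection{Proof of Proposition~\ref{prop:skolem}}

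Let $F$ be an $m\times m$ matrix. Choose rationals $\varepsilon,\eta>0$ with
$\varepsilon\|F\|<1/2$ and $\eta\|v\|\le1/40$. Put
$y(t)=\eta(\varepsilon F)^tv$, so that $\|y(t)\|\le1/40$ for all $t$. There are
three kinds of agents.
\begin{itemize}
\item For each $a\le m$ and $\theta=\pm1$ there is a \emph{carrier}
$(a,\theta)$, with initial deviation $\theta y_a(0)$. For each $b$, it gives
weight $\varepsilon|F_{ab}|$ to the carrier of $b$ whose sign is that of
$\theta F_{ab}$. It spreads the remaining weight equally over all $2m$ carriers,
itself included. It then moves half of its self-influence to the trigger.
\item There are $2m+4$ \emph{anchors}: one at $2/5$, one at $3/5$, and $m+1$ at
each of $0$ and $1$. Each has self-influence $1/20$ and gives weight $19/20$ to
the trigger.
\item The \emph{trigger} has initial deviation $y_1(0)$. It has self-influence
$1/4$, gives weight $1/4$ to the carrier $(1,-1)$, and gives weight
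$\varepsilon|F_{1b}|$ to the carrier of $b$ whose sign is that of $F_{1b}$. It
spreads the remaining weight equally over all carriers and anchors.
\end{itemize}
Weights given to the same agent are added. The graph is mutual and connected,
and self-influences are positive. Initially only the trigger is silent.

While the trigger is silent, the weight given to it acts as self-influence. So
the anchors speak and do not move. The equally spread weights contribute zero to
deviations. By induction, the carriers speak and have deviations $\pm y_a(t)$,
and the trigger has deviation $y_1(t)$. Of its $4m+4$ neighbors, the trigger
agrees with $2m+2$ if $y_1(t)=0$, and with $2m+1$ otherwise. So it speaks at
time $t+1$ iff $y_1(t)=0$.

If $y_1$ never vanishes, then $R_t=1$ forever. If it first vanishes at time $t$,
the trigger speaks at time $t+1$. At time $t+2$, the deviations of the carriers
and the trigger are at most $1/40$ in absolute value, and those of the anchors
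are at most $1/40+1/40$. So $R_{t+2}\le1/10$, and consensus follows from
Lem.~\ref{lem:spread}, proved next. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

Consensus implies $R_t\to0$. Conversely, updates are convex combinations, so
$R_t$ is non-increasing. If $R_t\le\min_i\tau_i$, everybody therefore speaks at
all times after $t$. From then on the model is a DeGroot model on a strongly
connected graph with positive self-influences, and such a model reaches
consensus~\cite{degroot}. Finally, $R_t$ is a computable rational number. \qed

\subsection{Proof of Lemma~\ref{lem:clique}}

Let $w=\min_{j\ne i}I_{ji}>0$, and note that $I_{ii}<1$ for all $i$. Let $V$ be
the set of agents who speak infinitely often.

\medskip\noindent\emph{Case 1: $V\ne A$.} For a bounded sequence $u$, let
$\osc(u)=\limsup u-\liminf u$. Eq.~\ref{eq:pb} gives
\begin{equation}\label{eq:osc}
(1-I_{ii})\osc(\B_i)\le\sum_{j\ne i}I_{ji}\osc(\pub_j).
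\end{equation}
We have $\osc(\pub_j)=0$ for $j\notin V$, and $\osc(\pub_j)\le\osc(\B_j)$ for
$j\in V$. Suppose that $\delta=\max_j\osc(\pub_j)$ is positive. It is attained
at some $i\in V$, who gives weight at least $w$ to an agent outside $V$. Then
\eqref{eq:osc} yields $(1-I_{ii})\delta\le(1-I_{ii}-w)\delta$, which is false.
So $\delta=0$, and by \eqref{eq:osc} all opinions converge.

\medskip\noindent\emph{Case 2: $V=A$.} Let $[a_t,b_t]$ be the smallest interval
containing all opinions and all public opinions at time $t$. These intervals are
nested. Let $[a,b]$ be their intersection. It suffices to show that $a=b$, so
suppose that $\gamma=b-a>0$. Put $\delta=w\gamma/4$, and choose $T$ with
$[a_T,b_T]\subseteq[a-\delta,b+\delta]$.

We claim that no agent $i$ speaks at a time $t+1>T$ with
$\B_i^{t+1}\ge b-\delta$. Otherwise, for each $j\ne i$,
\[
w\,(b_t-\pub_j^t)\le b_t-\B_i^{t+1}\le2\delta,
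\qquad\text{so}\qquad \pub_j^t\ge a+\gamma/2 .
\]
Since $n\ge3$, every agent $k$ has a neighbor $j\ne i$. Hence
$\B_k^{t+1}\ge a-\delta+w\gamma/2>a$. As $i$ speaks, each public opinion at time
$t+1$ is either some $\B_k^{t+1}$ or some $\pub_j^t$ with $j\neq i$. So
$a_{t+1}>a$, which is impossible. This proves the claim.

Everybody speaks after time $T$, so all public opinions are eventually below
$b-\delta$. By Eq.~\ref{eq:pb}, $\limsup_t\B_i^t\le b-\delta$ for every $i$.
Thus $b\le b-\delta$, a contradiction.

\medskip
In both cases $R_t$ converges. So consensus holds iff for every $k\ge1$ there is
$t\ge k$ with $R_t<1/k$, which is a $\Pi^0_2$ condition. \qed

\subsection{Proof of Lemma~\ref{lem:machine}}

Since $v_1=1$, jumping to a given instruction while changing a counter by $0$ or
$\pm1$ is an integer linear map of $v$. The form $v_2-pv_1$ vanishes at $v(s)$
iff $p(s)=p$. Put $\ell_*=v_2-Qv_1$.

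For an increment instruction $p$ with matrix $F$, take the pair
$(v_2-pv_1,\,F)$. For an instruction $p$ that tests $c_j$, let $F'$ be the
matrix of the zero branch and $F''$ that of the decrement branch. Take the two
pairs
\[
\bigl(v_2-pv_1,\;F''\bigr)\qquad\text{and}\qquad
\bigl(v_2-pv_1+Q(v_{j+2}-v_1),\;F'-F''\bigr).
\]
The last form takes the value $p(s)-p+Qc_j(s)$. As $|p(s)-p|<Q$, it vanishes iff
$p(s)=p$ and $c_j(s)=0$. In every configuration, the matrices whose forms vanish
therefore add up to the matrix of the correct step. \qed

\subsection{Proof of Theorem~\ref{th:minus} and Corollary~\ref{cor:time}}

Membership in $\Sigma^0_1$ is Lem.~\ref{lem:spread}. We reduce from
$\mathrm{Hit}$.

\medskip\noindent\emph{Step 1: signals.} Let $m$ be a large odd integer, to be
fixed independently of $e$. Put $\Delta=2m+4$ and $\varepsilon=2/\Delta\le1/2$.
Let the integer $\Lambda\ge1$ bound the sum of the absolute coefficients of each
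form in Lem.~\ref{lem:machine}, and put $\ell_0=0$. Define
\[
z(s)=\eta\,\varepsilon^{3s}v(s),\qquad \eta=\frac1{40\Lambda(Q+e+1)} .
\]
The following table, in which $z=z(s)$, defines vectors
$X(t),Y(t),Z_k(t)\in\mathbb Q^d$ and bits $\sigma_k(t)$ for $0\le k\le K$, and a
number $H(t)$.
\[
\begin{array}{c|ccc}
t&\quad3s\quad&\quad3s+1\quad&\quad3s+2\quad\\\hline
X&0&0&z(s+1)/\varepsilon\\
Y&z&0&0\\
Z_k&\ell_k(z)\one&\varepsilon z&0\\
\sigma_k&1&{[\ell_k(z)=0]}&0\\
H&\ell_*(z)&\varepsilon\ell_*(z)&\varepsilon^2\ell_*(z)
\end{array}
\]
We call $H$ and the coordinates of $X$, $Y$ and the $Z_k$ \emph{signals}. Since
$\|v(s)\|\le2^s(Q+e+1)$, every signal stays in $[-1/40,1/40]$. By
Lem.~\ref{lem:machine},
$z(s+1)=\varepsilon^3\sum_{k\ge1}[\ell_k(z)=0]F_kz$. Checking the three columns
now gives
\begin{align*}
X(t+1)&=\varepsilon\sum_{k=1}^KF_k\bigl(\sigma_k(t)Z_k(t)-\ell_k(Y(t))\one\bigr),\\
Y(t+1)&=\varepsilon X(t),\\
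Z_k(t+1)&=\varepsilon\,\ell_k(X(t))\one+\varepsilon Y(t),\\
H(t+1)&=\varepsilon\,\ell_*\bigl(X(t)+Y(t)+Z_0(t)\bigr).
\end{align*}
For a coordinate $g$ of $Z_k$, write $\sigma_g=\sigma_k$. All entries of $z(s)$
are positive, so
\begin{equation}\label{eq:sigma}
\sigma_g(t+1)=[g(t)=0].
\end{equation}
Multiplying the four recurrences by $\Delta$, we obtain for each signal $a$ an
identity
\begin{equation}\label{eq:signal}
\Delta\,a(t+1)=\sum_bw_{ab}\,b(t)+\sum_gu_{ag}\,\sigma_g(t)\,g(t).
\end{equation}
Here $b$ ranges over all signals and $g$ over the coordinates of the $Z_k$. The
coefficients are even integers that depend on neither $m$ nor $e$. We have
$u_{ag}=0$ unless $a$ is a coordinate of $X$, and the table shows that
$\sigma_g(t)X(t)=0$. Hence
\begin{equation}\label{eq:orth}
u_{ag}\,\sigma_g(t)\,a(t)=0\qquad\text{for all }a,g,t .
\end{equation}
Put $n_a=\sum_g|u_{ag}|$, which is even.

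\medskip\noindent\emph{Step 2: agents.} The agents and their \emph{intended
states} at time $t$ are as follows.
\begin{itemize}
\item For each signal $a$ and sign $\theta=\pm1$ there are $\Delta$
\emph{carriers}. They have deviation $\theta a(t)$ and speak.
\item For each coordinate $g$ of each $Z_k$ and each sign $\theta$ there are
$\Delta$ \emph{gates}. They have deviation $\theta g(t)$ and speak iff
$\sigma_g(t)=1$.
\item There are $19$ \emph{triggers}, with deviation $H(t)$. Their state of
silence is tracked separately.
\item There are $m+3$ \emph{anchors}, who speak. One has opinion $2/5$, one has
opinion $3/5$, and $(m+1)/2$ have each of the opinions $0$ and $1$. Their
deviations sum to zero.
\end{itemize}
At time $0$ all agents are in their intended states and the triggers are silent.
So $\B^0$ is computable from $e$, and $\Sv^0$ does not depend on $e$.

\medskip\noindent\emph{Step 3: edges.} A \emph{bundle} for an integer
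combination $\sum_bc_b\,b$ of signals is a set of carriers chosen as follows.
For each $b$, take $|c_b|$ carriers of $b$ with the sign of $c_b$. Then add one
or more pairs of carriers of $X_1$ with opposite signs. The intended deviations
in a bundle sum to $\sum_bc_b\,b(t)$. A bundle of size $N\le\Delta-1$ that
avoids any given agent exists whenever $N-\sum_b|c_b|$ is even and at least $2$.
\begin{itemize}
\item A carrier of $a$ with sign $\theta$ listens, for each $g$, to $|u_{ag}|$
gates of $g$ with the sign of $\theta u_{ag}$. It also listens to a bundle of
size $\Delta-1-n_a$, not containing itself, for
$\theta\bigl(\sum_bw_{ab}\,b-(1+n_a)a\bigr)$.
\item A gate of $g$ with sign $\theta$ listens to all anchors and to a bundle of
size $m$ for $\theta\bigl(\sum_bw_{gb}\,b-g\bigr)$. A trigger does the same,
with $g=H$ and $\theta=1$.
\item An anchor listens to the $19$ triggers.
\end{itemize}
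For each bundle, both the size and $\sum_b|c_b|$ are odd, and the latter does
not depend on $m$. We fix $m$ so large that all these sets exist. We give the
graph equal weights. Every agent other than an anchor has $\Delta-1$ neighbors,
and so uses the weight $1/\Delta$.

Every anchor has an edge to every gate and trigger, and through the triggers a
path to every anchor. Since $v_1(s)=1$, some $F_k$ has a nonzero first row, so
every carrier of $X_1$ listens to a gate. Every carrier listens to a carrier of
$X_1$. Thus every agent is reachable from every anchor. Delete the agents that
have no path to an anchor. No remaining agent listens to a deleted one, so the
dynamics of the remaining agents is unchanged. They form the strongly connected
graph $G^-$, which does not depend on $e$.

\medskip\noindent\emph{Step 4: one update.} Suppose that all agents are in their
intended states at time $t$. We show that all carriers, gates and triggers are
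in their intended states at time $t+1$. With equal weights, an agent averages
their own opinion and those of their neighbors, substituting their own opinion
for each silent neighbor. The two signs are symmetric, so take $\theta=1$.

For a carrier of $a$, $\Delta$ times the new deviation is
\[
a+\Bigl(\sum_bw_{ab}\,b-(1+n_a)a\Bigr)
+\sum_g\bigl(u_{ag}\sigma_g\,g+|u_{ag}|(1-\sigma_g)\,a\bigr),
\]
evaluated at time $t$. By \eqref{eq:orth} and \eqref{eq:signal}, this equals
$\Delta\,a(t+1)$. All neighbors of a carrier have opinions within $1/20$ of its
own, so it speaks.

For a gate or a trigger, all neighbors speak, and $\Delta$ times the new
deviation is $g+(\sum_bw_{gb}\,b-g)=\Delta\,g(t+1)$. Such an agent has $2m+3$
neighbors, and so needs to agree with $m+2$ of them. It agrees with its $m$
carriers and with no anchor at $0$ or $1$. It agrees with the anchor at $3/5$
iff its deviation is at least $0$, and with the anchor at $2/5$ iff its
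deviation is at most $0$. So it speaks at time $t+1$ iff $g(t)=0$. For gates
this is the intended behavior, by \eqref{eq:sigma}. The triggers speak at time
$t+1$ iff $H(t)=0$.

If, in addition, the triggers are silent at time $t$, then the anchors keep
their opinions and speak at time $t+1$.

\medskip\noindent\emph{Step 5: conclusion.} If $e\notin\mathrm{Hit}$, then $H$
never vanishes. By induction, the triggers never speak and all agents remain in
their intended states. So $R_t=1$ for all $t$.

Otherwise, let $s$ be the first step with $p(s)=Q$. The triggers are silent up
to time $3s$, so all agents are in their intended states up to time $3s+1$. At
time $3s+1$ the triggers speak, with deviation $H(3s+1)=0$. This divides the
deviation of each anchor by $20$. At time $3s+2$ all deviations therefore lie in
$[-1/40,1/40]$, and Lem.~\ref{lem:spread} gives consensus. This proves the
theorem.

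A computable bound as in Cor.~\ref{cor:time} would decide $\mathrm{Hit}$: run
the model up to the bound and check whether the spread has dropped below $1$.
\qed

\subsection{Proof of Lemma~\ref{lem:embed}}

Since $\alpha+\|W\|<1$, induction gives $\|y(t)\|,\|q(t)\|\le1/10$ for all $t$.
Add $m+3$ \emph{passive} nodes to the latch system, with zero rows and columns
in $W$. Two of them start at $1/10$, and the other $m+1$ start at $1/2$. A
passive node has $y_a(t)=\alpha^ty_a(0)\ne0$. So its private value tends to zero
and its public value never changes.

For each of the $2m+3$ nodes create four agents, two of sign $+1$ and two of
sign $-1$. Thus $n=8m+12$. An agent $i$ of node $a$ and sign $\theta$ starts
with deviation $\theta y_a(0)$ and assigns weights as follows.
\begin{itemize}
\item The self-influence is $\alpha$.
\item For each node $b$, weight $|W_{ab}|$ goes to an agent of $b$, other than
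$i$, whose sign is that of $\theta W_{ab}$.
\item The remaining weight, which is positive, is split into $2(2m+3)$ equal
shares, one for each node and sign. Each share is divided equally among the
agents other than $i$ of that node and sign.
\end{itemize}
All weights are rational and positive, and they do not depend on $y(0)$.

We claim that each agent of node $a$ and sign $\theta$ has opinion
$1/2+\theta y_a(t)$ and public opinion $1/2+\theta q_a(t)$. This holds at time
$0$. Suppose that it holds at time $t$. The shares of opposite signs cancel in
Eq.~\ref{eq:pb}, so the new deviation is
$\theta(\alpha y_a(t)+(Wq(t))_a)=\theta y_a(t+1)$.

To speak, an agent must agree with at least $4m+6$ of the $8m+11$ other public
opinions. At time $t$, the $4m$ agents of the original nodes have public
opinions in $[2/5,3/5]$. The passive agents supply four public opinions at each
of $2/5$ and $3/5$, and $2m+2$ at each of $0$ and $1$. There are three cases.
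\begin{itemize}
\item An agent with opinion $1/2$ agrees with at least $4m+7$ others.
\item An agent within $1/10$ of $0$ or $1$ agrees with at most $2m+2$ others.
\item Any other agent disagrees with $0$, with $1$, and with at least one of
$2/5$ and $3/5$. Such an agent agrees with at most $4m+4$ others.
\end{itemize}
So an agent of node $a$ speaks at time $t+1$ iff $y_a(t)=0$. This is the rule
for $q_a(t+1)$, which proves the claim.

The opinions of the passive agents tend to $1/2$. Hence consensus holds iff
$y(t)\to0$. The public opinions $0$ and $1$ are never updated. \qed

\subsection{Proof of Lemma~\ref{lem:latch}}

Let $\varepsilon\in(0,1)$ be a small rational, to be fixed independently of $e$,
and take $\alpha=\varepsilon$. Put
\[
z(s)=\frac{\varepsilon^s\,v(s)}{10(e+1)} .
\]
Then $z(s)$ has positive entries, $\|z(0)\|=1/10$, and $z(s)\to0$. We add the
forms $\ell_0=0$ and $\ell_{K+1}(z)=z_1$. The first always vanishes at $z(s)$,
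and the second never does.

\medskip\noindent\emph{Step 1: the intended run.} The system has blocks
$U,D,Z_0,\dots,Z_{K+1}$ of $d$ nodes each, and two single nodes $\kappa$ and
$\omega$. The table lists the intended values at time $t=4s+\varphi$, with
$z=z(s)$.
\[
\begin{array}{c|cccc|cccc}
&\multicolumn{4}{c|}{\text{private}}&\multicolumn{4}{c}{\text{public}}\\
\varphi&\;\;0\;\;&\;\;1\;\;&2&\;\;3\;\;&\;\;0\;\;&\;\;1\;\;&\;\;2\;\;&3\\\hline
U&z&0&0&0&z&z&0&0\\
D&0&z/2&z/2&0&0&z/2&z/2&z/2\\
Z_k&z&\varepsilon z&\varepsilon\ell_k(z)\one&0&z&z&z&{[\ell_k(z)\ne0]}\,z\\
\kappa&z_1&\varepsilon z_1&\varepsilon\ell_*(z)&\varepsilon z_1&&&&
\end{array}
\]
We take $y(0)$ from the table and put $y_\omega(0)=0$.

The public values follow from the private ones by the latch rule. All blocks are
privately zero in phase $3$, so they publish in the next phase $0$. In the other
phases, a node keeps its public value exactly when its previous private value
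was nonzero. Here we use that no entry of $z$ vanishes.

\medskip\noindent\emph{Step 2: reading the phase.} Define the following linear
maps of the public vector $q$:
\begin{gather*}
\Phi_0=q_{Z_{K+1}}-2q_D,\qquad \Phi_1=q_U-\Phi_0,\qquad \Phi_2=q_{Z_0}-q_U,\\
\Phi_3=q_{Z_{K+1}}-q_{Z_0},\qquad
\Psi=\varepsilon\sum_{k=1}^KF_k\,(q_{Z_{K+1}}-q_{Z_k}).
\end{gather*}
On the intended run, $\Phi_\varphi$ equals $z(s)$ in phase $\varphi$ and
vanishes in the other phases. Also, $q_{Z_{K+1}}-q_{Z_k}$ equals
$[\ell_k(z)=0]\,z$ in phase $3$ and vanishes otherwise. By
Lem.~\ref{lem:machine}, $\Psi$ therefore equals $z(s+1)$ in phase $3$ and
vanishes otherwise.

\medskip\noindent\emph{Step 3: the matrix.} For each node $a\ne\omega$, the
table gives linear forms $f_{a,0},\dots,f_{a,3}$ such that the intended private
value at time $4s+\varphi$ is $f_{a,\varphi}(z(s))$. Define
\[
(Wq)_a=f_{a,1}(\Phi_0)+f_{a,2}(\Phi_1)+f_{a,3}(\Phi_2)+f_{a,0}(\Psi)
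-\alpha\sum_{\varphi=0}^3f_{a,\varphi}(\Phi_\varphi),
\]
and $(Wq)_\omega=q_\kappa/2$. Suppose that the table is correct at time $t$.
Then the last term equals $-\alpha y_a(t)$, and the first four terms add up to
the intended value of $y_a(t+1)$. Together with Step 1, this shows by induction
that the system follows the table.

It remains to check that $\alpha+\|W\|<1$. Let $a\neq\omega$ lie outside $D$.
The forms $f_{a,1},f_{a,2},f_{a,3}$ and the map $\Psi$ have coefficients of size
$O(\varepsilon)$, so row $a$ has absolute sum $O(\varepsilon)$. For the block
$D$, the first four terms are $(\Phi_0+\Phi_1)/2$, which equals $q_U/2$ as a
linear map. So these rows have absolute sum $1/2+O(\varepsilon)$. Row $\omega$
has absolute sum $1/2$. The implied constants depend only on the machine, so we
can fix a suitable $\varepsilon$.

\medskip\noindent\emph{Step 4: the limit.} All private values other than
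$y_\omega$ tend to zero, because $z(s)$ does. The value $y_\kappa(t)$ vanishes
exactly when $t=4s+2$ and $p(s)=Q$. The node $\kappa$ then publishes
$\varepsilon z_1(s)>0$. Hence $q_\kappa$, which starts at $z_1(0)$, is positive
and non-increasing. Its limit $\beta$ is zero iff $Q$ is visited infinitely
often. Finally,
\[
y_\omega(t+1)=\alpha\,y_\omega(t)+q_\kappa(t)/2
\qquad\text{gives}\qquad y_\omega(t)\to\frac{\beta}{2(1-\alpha)} .
\]
So $y(t)\to0$ iff $e\in\mathrm{Inf}$. \qed

\subsection{Proof of Theorem~\ref{th:plus}}

Membership in $\Pi^0_2$ is Lem.~\ref{lem:clique}. Apply Lem.~\ref{lem:embed} to
the latch system of Lem.~\ref{lem:latch}. This gives one clique with positive
self-influences and a computable map $e\mapsto\B^0$ such that, with standard
parameters, consensus is reached iff $e\in\mathrm{Inf}$. Since $\mathrm{Inf}$ is
$\Pi^0_2$-complete, the theorem follows. \qed

\end{document}
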